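\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
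\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Converse Stochastic Contraction Theorems: a Two-Thirds Law for
Smooth Discrete and Hybrid Systems under Nondegenerate Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A contracting system perturbed by noise of intensity $\sigma$ makes
errors of order $\sigma$. We prove converses for systems with
Lipschitz Jacobians and additive nondegenerate Gaussian noise. Suppose
that, at a single noise level, a causal output-feedback controller of
any kind keeps the state and input of a discrete system within a small
explicit multiple of $\sigma^{2/3}$ of a reference, in root mean
square. Then contraction metrics for a controller and for an observer
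exist along that reference, with dimension-free bounds. Consequently,
along a trajectory with bounded Jacobians and over polynomial
horizons, the best (truncated) tracking error is either $O(\sigma)$ or
at least of order $\sigma^{2/3}$. This alternative also holds for
hybrid resetting systems with constant dwell-time. For discrete
systems without input and with bounded Jacobians, the same bound on
the distance between independent trajectories, uniform in their
starting point and time, implies global contraction. The exponent
$2/3$ is optimal, and is attained by phase oscillators with discrete
noisy couplings.
\end{abstract}

\section{Introduction}

Contraction theory \cite{LS98} deduces the exponential convergence of
trajectories from a condition on the Jacobian in a suitable metric.
Its stochastic versions, for continuous systems \cite{PTS09} and for
discrete and hybrid resetting systems \cite{Pha08}, bound the mean
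square distance between trajectories driven by independent noises.
Later work has addressed state-dependent metrics \cite{PS13,DCH15},
Wasserstein distances \cite{BS19} and concentration \cite{LMYC26}.

These results go from contraction to robustness. Pham \cite{Pha08}
suggests that the robustness may be tied to the exponential character
of contraction, and proposes to study it for hybrid controllers and
observers. This raises the question of necessity. If no contraction
metric exists, can a system still resist noise equally well, or nearly
so, perhaps with a discontinuous, adaptive or randomized controller?

We show that it cannot, provided that the Jacobians are $K$-Lipschitz
($K\geq1$) and that the noise, of intensity $\sigma$, is additive,
Gaussian and nondegenerate. For a discrete system, a root mean square
error in state and input of at most $\delta$, where
\begin{equation}
\label{eq:threshold}
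\sigma\leq\delta\leq 10^{-2}\,(\sigma^2/K)^{1/3},
\end{equation}
forces contraction metrics to exist along the reference. One noise
level is enough, the controller is only required to be causal, and the
rate $\beta$ obtained has $1-\beta$ of order $\sigma^2/\delta^2$, as
in the direct theorem. Since the metrics in turn give an error
$O(\sigma)$, no optimal error can scale as $\sigma^s$ with $2/3<s<1$.

Earlier converse results construct metrics, or stabilize the
linearization, from an assumed exponential convergence
\cite{Zab89,AJP16}. The necessary and sufficient conditions of
\cite{KLS26} concern convergence under a \emph{common} noise. Here no
convergence is assumed. For linear systems, the passage from bounded
Gramians or costs to exponential stability is classical
\cite{Dat72,AM81}. It does not give the present result by
linearization, since $\sigma$ is fixed and the controller need not
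have a linearization. Information-theoretic limits for general
controllers are studied in \cite{LLX26,PT26}. The closest result that
we know of is Tikhomirov's theorem \cite{Tik11}, extending
\cite{PT10}: a $C^2$ diffeomorphism of a compact manifold with
H\"older shadowing of exponent above $1/2$ is structurally stable. The
principle that a good enough H\"older bound improves itself comes from
there. That theorem uses worst-case perturbations of all small sizes,
and involves no inputs or measurements.

Section \ref{sec:discrete} proves the converse theorem and the gap
between $\sigma$ and $\sigma^{2/3}$. Section \ref{sec:hybrid} extends
the gap to hybrid systems. Section \ref{sec:comments} derives global
statements and examines the hypotheses. Section \ref{sec:app} treats
oscillators with discrete couplings, and section \ref{sec:persp} lists
open questions.

\textbf{Notations} We write $\|\cdot\|$ for the Euclidean norm of a
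vector, the operator norm of a matrix and the $\ell^2$ norm of a
sequence, and $\|\bx\|_\bM^2=\bx^T\bM\bx$. Metrics $\bM_k$ are
\emph{uniform} if their eigenvalues lie in a fixed compact subset of
$]0,\infty[$. The letter $C$ denotes constants that are independent of
$\sigma$ and of time. The total variation distance between two laws is
the largest difference of the probabilities of an event.

\section{Discrete systems}
\label{sec:discrete}

\subsection{Setting}

Consider the system
\begin{equation}
\label{eq:sys}
\begin{aligned}
\ba_{k+1}&=\bff(\ba_k,\bu_k,k)+\sigma w_{k+1}\\
\by_k&=\bh(\ba_k,k)+\sigma v_k
\end{aligned}
\end{equation}
where $\ba_k\in\mathbb{R}^n$, the maps $\bff,\bh$ are measurable, and
the $w_k,v_k$ are independent centered Gaussian vectors with
covariances $\geq\bI$. The input or the output may be absent. We often
omit the argument $k$ of $\bff$ and $\bh$.

A \emph{run} on a time interval $[j,l]$ is a solution of
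(\ref{eq:sys}) of the following kind. There is a random seed $\omega$,
independent of $v_j,w_{j+1},v_{j+1},\dots$; the state $\ba_j$ is a
function of $\omega$; and $\bu_k$ is a measurable function of
$(\omega,\by_j,\dots,\by_k)$. This covers every causal controller. The
restriction of a run to a subinterval is again a run, since the past
can be included in the seed.

A \emph{path} is any deterministic sequence
$(\bx_k,\bar\bu_k)_{k\geq0}$. It is a \emph{noise-free trajectory} if
$\bx_{k+1}=\bff(\bx_k,\bar\bu_k)$. We fix a path, set
$\be_k=(\ba_k-\bx_k,\bu_k-\bar\bu_k)$, and make a local hypothesis.

\begin{description}
\item[\textbf{(H1)}] For every $k$, within distance $2$ of
$(\bx_k,\bar\bu_k)$, the maps $\bff$ and $\bh$ are differentiable with
$K$-Lipschitz Jacobians, where $K\geq1$.
\end{description}

Let $\bA_k=\partial\bff/\partial\ba$, $\bB_k=\partial\bff/\partial\bu$
and $\bH_k=\partial\bh/\partial\ba$, evaluated on the path. The path
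is \emph{contractible} if there are bounded gains $\bF_k,\bL_k$,
uniform metrics $\bM_k,\bM'_k$ and a rate $\beta<1$ such that, for all
$k\geq1$,
\begin{align}
(\bA_k+\bB_k\bF_k)^T\bM_{k+1}(\bA_k+\bB_k\bF_k)&\leq\beta\bM_k
\label{eq:ctrl}\\
(\bA_k+\bL_k\bH_k)^T\bM'_{k+1}(\bA_k+\bL_k\bH_k)&\leq\beta\bM'_k
\label{eq:obs}
\end{align}
These are the contraction conditions for a controller and for an
observer. Without input and output, both reduce to the discrete
contraction condition of \cite{LS98,Pha08} along the path.

Finally, a run is \emph{$\delta$-accurate} if there is an event
$\Omega$ with $\PP(\Omega)\geq0.95$ such that, at every time $k$ of
the run,
\[
\|\be_k\|\leq1\ \text{on}\ \Omega,\qquad
\E(\|\be_k\|^21_\Omega)\leq\delta^2
\]

\subsection{The converse theorem}

We use two families of linear operators. For $j\geq0$ and a finitely
supported sequence $\bp=(\bp_k)_{k>j}$, let
\[
\cS_j\bp=\left(\bp_k-\bA_k^T\bp_{k+1},\,-\bB_k^T\bp_{k+1}\right)_{k>j}
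\]
For $m\geq1$ and $\bz=(\bz_1,\dots,\bz_m)$, with $\bz_0=0$, let
\[
\cO_m\bz=\left(\bz_{k+1}-\bA_k\bz_k,\,\bH_k\bz_k\right)_{0\leq k<m}
\]
If $\cS_j\bp$ is small, the input has little effect on the noise
accumulated along $\bp$. If $\cO_m\bz$ is small, the displacement
$\bz$ is hard to detect. The first lemma shows that an accurate run
limits both phenomena.

\begin{lemma}
\label{lem:window}
Assume \textbf{(H1)}, $\delta\leq1/8$, and that a $\delta$-accurate
run exists on $[j,j+N]$. Then
\begin{equation}
\label{eq:window}
\sigma\|\bq\|\leq18\,\delta\sqrt N\left(\|\cL\bq\|+13K\delta\|\bq\|\right)
\end{equation}
in each of the following cases:
\begin{description}
\item[(i)] $\cL=\cS_j$ and $\bq$ is supported in $]j,j+N]$;
\item[(ii)] $\cL=\cO_m$ with $j<m\leq j+N$, and $\bq$ is supported in
$]j,m]$.
\end{description}
\end{lemma}

\textbf{Proof} We may assume $\bq\neq0$.

(i) Write $\bp$ for $\bq$, and define $\br_k$ by
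\[
\bff(\ba_k,\bu_k)=\bff(\bx_k,\bar\bu_k)+(\bA_k\ \bB_k)\be_k+\br_k
\]
On $\Omega$ one has $\|\br_k\|\leq K\|\be_k\|^2/2$. Summation by parts
gives $\sigma\sum_{k>j}\bp_k^Tw_k=Y+Y_0$, where
\begin{align*}
Y&=\sum_{k>j}\left((\cS_j\bp)_k^T\be_k-\bp_{k+1}^T\br_k\right)\\
Y_0&=\bp_{j+1}^T(\bx_{j+1}-\bff(\ba_j,\bu_j))\\
&\quad+\sum_{k>j}\bp_{k+1}^T(\bx_{k+1}-\bff(\bx_k,\bar\bu_k))
\end{align*}
By the Cauchy-Schwarz inequality,
\[
\E(|Y|1_\Omega)\leq\eta:=\delta\sqrt N(\|\cS_j\bp\|+K\delta\|\bp\|)
\]
so that $\PP(|Y|\leq4\eta)\geq0.7$. On the other hand, $Y+Y_0$ is
Gaussian with variance at least $\sigma^2\|\bp\|^2$, and it is
independent of $Y_0$ by causality. Hence
\[
0.7\leq\frac{8\eta}{\sqrt{2\pi}\,\sigma\|\bp\|}
\]
This gives $\sigma\|\bp\|\leq5\eta$, which implies (\ref{eq:window}).

(ii) Write $\bz$ for $\bq$. By homogeneity, assume that
$\max_k\|\bz_k\|=\|\bz_l\|=8\delta$. As in the estimation bounds of
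\cite{BZ76}, we shift the states and keep the measurements. The inputs
are then unchanged, whatever the controller.

Let $P$ be the law of $(\omega,\by_j,\ba_{j+1},\dots,\by_{m-1},\ba_m)$,
and $P'$ the law of this list with each $\ba_k$ replaced by
$\ba_k-\bz_k$. Given $\omega$, both laws are generated by successive
Gaussian draws with the same covariances, all $\geq\sigma^2\bI$. The
conditional means of $\ba_{k+1}$ and of $\by_k$ differ by the two
components of
\[
\bd_k=\begin{pmatrix}
\bff(\ba_k+\bz_k,\bu_k)-\bff(\ba_k,\bu_k)-\bz_{k+1}\\
\bh(\ba_k+\bz_k)-\bh(\ba_k)
\end{pmatrix}
\]
Let $V=\sigma^{-2}\sum_{j\leq k<m}\|\bd_k\|^2$. Define a third law
$P''$ that uses the means of $P'$ as long as the partial sum of $V$,
including the current draw, is at most $1$, and the means of $P$
afterwards. The relative entropy of $P$ with respect to $P''$ is at
most $1/2$. By Pinsker's inequality, their total variation distance is
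at most $1/2$. Since $P''$ and $P'$ agree on $\{V\leq1\}$, every event
$\mathcal A$ satisfies
\begin{equation}
\label{eq:tv}
P(\mathcal A)-P'(\mathcal A)\leq P(V>1)+1/2
\end{equation}

On $\Omega$, hypothesis \textbf{(H1)} gives
\[
\|\bd_k\|\leq\|(\cO_m\bz)_k\|+\sqrt2K(\|\be_k\|+8\delta)\|\bz_k\|
\]
Set $\eta'=\|\cO_m\bz\|+13K\delta\|\bz\|$. Minkowski's inequality
yields $\E(V1_\Omega)\leq(\eta'/\sigma)^2$, and therefore
$P(V>1)\leq0.05+(\eta'/\sigma)^2$.

Take $\mathcal A=\{\|\ba_l-\bx_l\|<4\delta\}$. Both $1-P(\mathcal A)$
and $P'(\mathcal A)$ are at most
\[
\PP(\|\ba_l-\bx_l\|\geq4\delta)\leq0.05+1/16
\]
So (\ref{eq:tv}) gives $0.775\leq0.55+(\eta'/\sigma)^2$, whence
$8\sigma\leq18\eta'$. As $\|\bz\|\leq8\delta\sqrt N$, this proves
(\ref{eq:window}). $\Box$

The second lemma is a quantitative form of the classical Riccati
construction (compare \cite{AM81}).

\begin{lemma}
\label{lem:riccati}
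Assume that $\|\bq\|\leq\Gamma\|\cL\bq\|$ for all $\bq$, whenever
$\cL$ is one of the $\cS_j$ or $\cO_m$. Let $\theta=1+1/(2\Gamma)$.
Then the path is contractible, with $\beta=\theta^{-2}$ and
\begin{equation}
\label{eq:bounds}
\bI\leq\bM_k,\bM'_k\leq4\Gamma^2\bI,\qquad
\|\bF_k\|,\|\bL_k\|\leq2\Gamma
\end{equation}
\end{lemma}

\textbf{Proof} Let $\cL^\theta$ be the operator obtained by
multiplying all the $\bA_k,\bB_k,\bH_k$ by $\theta$. Since
$\|\cL^\theta\bq-\theta\cL\bq\|=(\theta-1)\|\bq\|$, one has
$\|\bq\|\leq2\Gamma\|\cL^\theta\bq\|$.

Fix $j\geq0$ and $\xi\in\mathbb{R}^n$. The linear form
$\cS_j^\theta\bp\mapsto\xi^T\bp_{j+1}$ is well defined and has norm at
most $2\Gamma\|\xi\|$. It is thus represented by a sequence
$(\alpha_k,\nu_k)_{k>j}$ of norm at most $2\Gamma\|\xi\|$. Identifying
the coefficients of $\bp$ gives
\[
\alpha_{j+1}=\xi,\qquad
\alpha_{k+1}=\theta(\bA_k\alpha_k+\bB_k\nu_k)
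\]
The least squared norm of a solution of these equations is a quadratic
form $\xi^T\bM_{j+1}\xi$, with $\bI\leq\bM_{j+1}\leq4\Gamma^2\bI$. By
dynamic programming,
\[
\|\xi\|^2_{\bM_k}=\min_\nu\left(\|\xi\|^2+\|\nu\|^2+
\theta^2\|\bA_k\xi+\bB_k\nu\|^2_{\bM_{k+1}}\right)
\]
The minimizer has the form $\nu=\bF_k\xi$. This gives (\ref{eq:ctrl})
and $\|\bF_k\|\leq2\Gamma$.

Next, define $\bSig_m$ by
\[
\xi^T\bSig_m^{-1}\xi=\min\{\|\cO_m^\theta\bz\|^2:\bz_m=\xi\}
\]
The minimum is at least $\|\xi\|^2/(4\Gamma^2)$. It is at most
$\|\xi\|^2$, as one sees by taking $\bz_k=0$ for $k<m$. So
$\bI\leq\bSig_m\leq4\Gamma^2\bI$. Dynamic programming now gives the
Kalman recursion
\begin{align*}
\bSig_{k+1}&=\bI+\theta^2\bA_k(\bSig_k^{-1}+\theta^2\bH_k^T\bH_k)^{-1}\bA_k^T\\
&=\bI+\bL_k\bL_k^T+\bX_k\bSig_k\bX_k^T
\end{align*}
where $\bX_k=\theta(\bA_k+\bL_k\bH_k)$ and
\[
\bL_k=-\theta^2\bA_k\bSig_k\bH_k^T(\bI+\theta^2\bH_k\bSig_k\bH_k^T)^{-1}
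\]
Hence $\|\bL_k\|\leq2\Gamma$ and
$\|\bSig_{k+1}^{-1/2}\bX_k\bSig_k^{1/2}\|\leq1$. The latter is
(\ref{eq:obs}) for $\bM'_k=4\Gamma^2\bSig_k^{-1}$. $\Box$

\begin{theorem}[Converse discrete stochastic contraction]
\label{theo:converse}
Assume \textbf{(H1)}, let $(\sigma,\delta)$ be one pair satisfying
(\ref{eq:threshold}), and let $N$ be the least even integer
$\geq(227\delta/\sigma)^2$. Assume also
\begin{description}
\item[\textbf{(H2)}] for every $j\geq0$ there is a $\delta$-accurate
run on $[j,j+N]$.
\end{description}
Then the path is contractible, with the bounds (\ref{eq:bounds}) and
\[
\Gamma=10^4\,\frac{\delta^2}{\sigma^2},\qquad
\beta=\left(1+\frac1{2\Gamma}\right)^{-2}
\]
Hypothesis \textbf{(H2)} holds in particular if each of these
intervals has a run with $\E\min(1,\|\be_k\|^2)\leq\delta^2$
throughout.
\end{theorem}

\textbf{Proof} Condition (\ref{eq:threshold}) implies
$\delta\leq10^{-6}$ and
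\begin{equation}
\label{eq:N}
\sqrt N\leq228\,\delta/\sigma,\qquad
K\delta^2\sqrt N\leq228\cdot10^{-6}\sigma
\end{equation}
In particular $(N+1)\delta^2\leq0.05$. The last assertion follows by
taking for $\Omega$ the event that all $\|\be_k\|<1$.

We glue the inequalities (\ref{eq:window}) with a quadratic partition
of unity, as is done for Schr\"odinger operators \cite{CFKS87}. For
$i\in\mathbb{Z}$, let $\chi_i(t)=\cos(\pi t/N-i\pi/2)$ if
$|t-iN/2|<N/2$, and $\chi_i(t)=0$ otherwise. The vector
$(\chi_i(t))_i$ has norm $1$ and moves at speed $\pi/N$. Moreover
\begin{align*}
(\cS_j(\chi_i\bp))_k&=\chi_i(k+1)(\cS_j\bp)_k-\mu_{ik}\,(\bp_k,0)\\
(\cO_m(\chi_i\bz))_k&=\chi_i(k)(\cO_m\bz)_k+\mu_{ik}\,(\bz_{k+1},0)
\end{align*}
with $\mu_{ik}=\chi_i(k+1)-\chi_i(k)$. For any of these operators
$\cL$ and any $\bq$, it follows that
\[
\Big(\sum_i\|\cL(\chi_i\bq)\|^2\Big)^{1/2}\leq
\|\cL\bq\|+\frac\pi N\|\bq\|
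\]

Each nonzero piece $\chi_i\bq$ satisfies (\ref{eq:window}). Indeed,
for $\cL=\cS_j$, apply lemma \ref{lem:window} on the interval starting
at $j'=\max(j,(i-1)N/2)$. For $\cL=\cO_m$, apply it with
$j'=\max(0,(i-1)N/2)$ and $m'=\min(m,j'+N)$. Passing from $\cS_j$ to
$\cS_{j'}$, or from $\cO_m$ to $\cO_{m'}$, only deletes components.

Taking the $\ell^2$ norm over $i$, we obtain
\[
\sigma\|\bq\|\leq18\delta\sqrt N\|\cL\bq\|+
\Big(\frac{18\pi\delta}{\sqrt N}+234K\delta^2\sqrt N\Big)\|\bq\|
\]
Each term in the parentheses is at most $\sigma/4$, by the choice of
$N$ and by (\ref{eq:N}). Therefore
\[
\|\bq\|\leq36\cdot228\,(\delta/\sigma)^2\|\cL\bq\|\leq\Gamma\|\cL\bq\|
\]
and lemma \ref{lem:riccati} applies. $\Box$

\textbf{Remarks}
\begin{itemize}
\item The two terms in the parentheses explain the exponent. Noise
needs $N\sim\delta^2/\sigma^2$ steps to travel a distance $\delta$.
Quadratic terms move the state by $NK\delta^2$ in that time, which is
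negligible when $K\delta^3\ll\sigma^2$.
\item The rate is optimal up to the numerical factor, since
$a_{k+1}=\sqrt\beta\,a_k+\sigma w_{k+1}$ has stationary variance
$\sigma^2/(1-\beta)$.
\item The path need not be a trajectory. It may be the mean of a run,
in which case only variances are assumed to be small.
\item The proof of (\ref{eq:ctrl}) used no property of the controller
except causality. It thus also covers controllers that know the state
exactly.
\end{itemize}

\subsection{The gap}

Fix $b\geq1$ and the horizon $T=\lceil\sigma^{-b}\rceil$. Define the
\emph{best tracking error} $\Delta(\sigma)$ by
\begin{equation}
\label{eq:Delta}
\Delta(\sigma)^2=\sup_{j\geq0}\ \inf\ \max_{j\leq k\leq j+T}
\E\min(1,\|\be_k\|^2)
\end{equation}
where the infimum is over all runs on $[j,j+T]$. The truncation and
the finite horizon are needed only for upper bounds, because nothing
is assumed far from the path. Lower bounds on $\Delta$ apply a
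fortiori to the untruncated error over an infinite horizon.

\begin{theorem}[Two-thirds law]
\label{theo:gap}
Consider a noise-free trajectory satisfying \textbf{(H1)}, and assume
that $\bA_k,\bB_k,\bH_k$ and the noise covariances are bounded.
\begin{itemize}
\item If it is contractible, then $\Delta(\sigma)=O(\sigma)$.
\item Otherwise $\Delta(\sigma)\geq10^{-2}(\sigma^2/K)^{1/3}$ for
every $\sigma\leq10^{-6}/K$.
\end{itemize}
\end{theorem}

\textbf{Proof} For $\sigma\leq10^{-6}/K$, the value
$\delta=10^{-2}(\sigma^2/K)^{1/3}$ satisfies (\ref{eq:threshold}), and
$N\leq6\sigma^{-2/3}\leq T$. If $\Delta(\sigma)<\delta$, the
trajectory is therefore contractible by theorem \ref{theo:converse}.

The first case follows from the usual observer-based design. Start
with $\be_j=0$ and $\hat\alpha_{j+1}=0$. For $k>j$, use
$\bu_k=\bar\bu_k+\bF_k\hat\alpha_k$ and
\[
\hat\alpha_{k+1}=(\bA_k+\bB_k\bF_k)\hat\alpha_k+
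\bL_k(\bH_k\hat\alpha_k+\bh(\bx_k)-\by_k)
\]
Let $\alpha_k=\ba_k-\bx_k$, $\tilde\alpha_k=\alpha_k-\hat\alpha_k$ and
$Z_k=\|w_{k+1}\|+\|v_k\|$. While $\|\be_k\|\leq1$, and up to errors
bounded by $C(\|\be_k\|^2+\sigma Z_k)$,
\begin{align*}
\alpha_{k+1}&=(\bA_k+\bB_k\bF_k)\alpha_k-\bB_k\bF_k\tilde\alpha_k\\
\tilde\alpha_{k+1}&=(\bA_k+\bL_k\bH_k)\tilde\alpha_k
\end{align*}
Set $s_k=\|\alpha_k\|_{\bM_k}+\Lambda\|\tilde\alpha_k\|_{\bM'_k}$ for
a large constant $\Lambda$, and $s_j=0$. Then $\|\be_k\|\leq Cs_k$,
and there are constants $\rho<1$ and $s_*>0$ such that
\[
s_k\leq s_*\ \Longrightarrow\ s_{k+1}\leq\rho s_k+C\sigma Z_k
\]
If $C\sigma Z_k\leq(1-\rho)s_*$ over the whole horizon, then by
induction $s_k\leq C\sigma\sum_{j\leq i<k}\rho^{k-1-i}Z_i\leq s_*$.
The middle expression has $L^2$ norm $O(\sigma)$. The complementary
event has probability at most $CTe^{-1/(C\sigma^2)}=O(\sigma^2)$.
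$\Box$

\section{Hybrid systems}
\label{sec:hybrid}

Consider now a resetting system with constant dwell-time $\tau$, as in
\cite{Pha08}, but with inputs and measurements. With
$\ba_k=\ba(k\tau^-)$, it reads
\begin{align*}
\by_k&=\bh(\ba_k,k)+\sigma v_k\\
\ba(k\tau^+)&=\bff_d(\ba_k,\bu_k,k)+\sigma\bG_kw_k\\
d\ba&=\bff_c(\ba,\bu_k,t)dt+\sigma dW,\quad t\in\,]k\tau,(k+1)\tau[
\end{align*}
Here $v_k,w_k$ are standard Gaussian vectors and $W$ is a standard
$n$-dimensional Wiener process, all independent. The matrices $\bG_k$
satisfy $\|\bG_k\|\leq K$ and may vanish. We assume that $\bff_c$ is
continuous between resettings and that solutions exist for all times.

Fix a noise-free trajectory $(\bx(t),\bar\bu_k)$ and let
$\bx_k=\bx(k\tau^-)$. Runs, $\be_k$ and $\Delta(\sigma)$ are defined
as before. Let $\bff(\ba,\bu,k)$ be the noise-free map from $k\tau^-$
to $(k+1)\tau^-$. The trajectory is called contractible if its samples
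form a contractible path for $\bff$ and $\bh$.

\begin{theorem}[Hybrid two-thirds law]
\label{theo:hybrid}
Assume that, within distance $2$ of the trajectory, the Jacobians of
$\bff_d,\bff_c,\bh$ with respect to $(\ba,\bu)$ are bounded by $K$ and
$K$-Lipschitz.
\begin{itemize}
\item If the trajectory is contractible, then
$\Delta(\sigma)=O(\sigma)$.
\item Otherwise $\Delta(\sigma)\geq c\,\sigma^{2/3}$ for all
$\sigma\leq c$, where $c>0$ depends only on $K$, $\tau$ and the
dimensions.
\end{itemize}
\end{theorem}

\textbf{Proof} Multiplying $\ba,\bu,\by$ and $\sigma$ by a large
constant enlarges the region of smoothness, and changes $\Delta$ by a
bounded factor. We may thus assume that the noise-free arcs issued
from within distance $2$ of $(\bx_k,\bar\bu_k)$ stay at least $1$ away
from the boundary of that region. By Gronwall's lemma, $\bff$ and
$\bh$ then have bounded Jacobians there and satisfy \textbf{(H1)} with
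some constant $K'\geq1$.

On the $k$th period, let $\xi(t)$ be the noise-free arc issued from
$(\ba_k,\bu_k)$, let $\bz(t)=\ba(t)-\xi(t)$, and let
\[
Z_k=\|w_k\|+\sup_{0\leq t\leq\tau}\|W(k\tau+t)-W(k\tau)\|
\]
This variable has Gaussian tails and is independent of $\be_k$. As
long as $\|\be_k\|\leq1$ and $\|\bz\|\leq1$, Gronwall's lemma gives
\begin{equation}
\label{eq:gronwall}
\|\bz(t)\|\leq C\sigma Z_k
\end{equation}
The upper bound in theorem \ref{theo:gap} used only such an estimate
on $\ba_{k+1}-\bff(\ba_k,\bu_k)$. This proves the first case.

For the second case, the sampled noise is neither Gaussian nor
independent of the state. We remove both defects by a change of
measure. Let $\bJ(t)=\partial\bff_c/\partial\ba$ on the trajectory,
with transition matrix $\Phi(t,s)$. Then
\[
d\bz=\bJ\bz\,dt+\sigma(dW+\bd\,dt),\qquad
\bz(k\tau^+)=\sigma\bG_kw_k
\]
where $\sigma\bd=\bff_c(\xi+\bz,\bu_k,t)-\bff_c(\xi,\bu_k,t)-\bJ\bz$.
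Under the conditions of (\ref{eq:gronwall}),
\begin{equation}
\label{eq:drift}
\|\bd(t)\|\leq C(\|\be_k\|+\sigma Z_k)Z_k
\end{equation}

Set $q=\min(1,\tau e^{-2K\tau})$, $\sigma'=\sqrt q\,\sigma$ and
$\delta=10^{-2}(\sigma'^2/K')^{1/3}$. Let $N$ be associated with
$(\sigma',\delta)$ as in theorem \ref{theo:converse}. For small
$\sigma$ one has $\sigma\leq\delta$, $N\leq T$ and
$\kappa:=N\delta^2=O(\sigma^{2/3})$.

Suppose that $\Delta(\sigma)<\delta/2$. Fix $j$ and a hybrid run with
$\E\min(1,\|\be_k\|^2)\leq\delta^2/4$ on $[j,j+N]$. Replace $\bd$ by
$0$ from the first time at which $\|\be_k\|\geq1$, $\|\bz\|\geq1$ or
$\int\|\bd\|^2dt\geq\sqrt\kappa$. Let $\Omega_0$ be the event that no
such time occurs in this interval. By (\ref{eq:drift}),
$\E\int\|\bd\|^2dt\leq C\kappa$. Together with (\ref{eq:gronwall}) and
Markov's inequality, this yields
$\PP(\Omega_0)\geq1-C\kappa-C\sqrt\kappa$.

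By Girsanov's theorem, $\widetilde W=W+\int\bd\,dt$ is a Wiener
process under an equivalent measure $\PP'$. The density process starts
at $1$ and does not jump at the resetting instants. Hence, under
$\PP'$, the seed, the $v_k$, the $w_k$ and $\widetilde W$ are
independent, with the original laws. By Pinsker's inequality, $\PP$
and $\PP'$ are within $\kappa^{1/4}/2$ in total variation. This also
implies $\PP'(d\PP'/d\PP>2)\leq\kappa^{1/4}$. For small $\sigma$, the
event $\Omega=\Omega_0\cap\{d\PP'/d\PP\leq2\}$ therefore satisfies
\[
\PP'(\Omega)\geq0.95,\qquad\E'(\|\be_k\|^21_\Omega)\leq\delta^2
\]

On $\Omega$ one has $\ba_{k+1}=\bff(\ba_k,\bu_k)+\sigma\tilde
w_{k+1}$, where, with $t=(k+1)\tau$,
\[
\tilde w_{k+1}=\Phi(t,k\tau)\bG_kw_k+
\int_{k\tau}^{t}\Phi(t,s)\,d\widetilde W(s)
\]
Under $\PP'$ these vectors are independent and Gaussian, with
covariances $\geq q\bI$. Drive (\ref{eq:sys}) by them, with the same
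seed, measurement noise and controller, extending $\bff$ arbitrarily
far from the path. The resulting discrete run has noise level
$\sigma'$ and agrees with the hybrid one on $\Omega$, so it is
$\delta$-accurate. Since $j$ was arbitrary, theorem
\ref{theo:converse} shows that the trajectory is contractible. $\Box$

\section{Comments}
\label{sec:comments}

\subsection{Independent trajectories and global contraction}

We return to the quantity bounded in \cite{PTS09,Pha08}. Consider
\begin{equation}
\label{eq:free}
\ba_{k+1}=\bff(\ba_k,k)+\sigma w_{k+1},\qquad\ba_j=\bx+\sigma w_j
\end{equation}
with standard Gaussian $w_k$. Let $\bb_k$ be an independent copy of
$\ba_k$, and define
\[
D(\sigma)^2=\sup_{\bx,\ k\geq j\geq0}\E\|\ba_k-\bb_k\|^2
\]
Denote by $\phi_{k,j}$ the noise-free flow from time $j$ to time $k$.

\begin{corollary}
\label{cor:global}
Assume that the Jacobian of $\bff$ is bounded and $K$-Lipschitz on
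$\mathbb{R}^n$, uniformly in $k$, with $K\geq1$. If
$D(\sigma)\leq10^{-2}(\sigma^2/K)^{1/3}$ for one $\sigma>0$, then
$\bff$ is contracting on $\mathbb{R}^n$ in continuous uniform metrics
$\bM_k(\bx)$, with rate
\[
\beta=\left(1+\frac{\sigma^2}{2\cdot10^4D(\sigma)^2}\right)^{-1}
\]
\end{corollary}

\textbf{Proof} The value $\delta=D(\sigma)$ is at least $\sigma$, so
it satisfies (\ref{eq:threshold}). Take $N$, $\Gamma$ and $\theta$ as
in section \ref{sec:discrete}. Fix a noise-free trajectory and a time
$j$, and start a run at $\ba_j=\bx_j$. From time $j+1$ on, it has the
form (\ref{eq:free}). Its mean $\bmm_k$ thus satisfies
$\E\|\ba_k-\bmm_k\|^2\leq\delta^2/2$. We must bound the bias
$\bx_k-\bmm_k$.

Let $\Psi_{l,k}$ be the product of the Jacobians at
$\bmm_{l-1},\dots,\bmm_k$. Let $\br_k$ and $\br'_k$ be the first-order
Taylor remainders of $\bff(\ba_k)$ and $\bff(\bx_k)$ at $\bmm_k$. For
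$j<l\leq j+N$,
\begin{align*}
\ba_l-\bmm_l&=\sum_{j<k\leq l}\Psi_{l,k}(\sigma w_k+\br_{k-1}-\E\br_{k-1})\\
\bx_l-\bmm_l&=\sum_{j<k\leq l}\Psi_{l,k}(\br'_{k-1}-\E\br_{k-1})
\end{align*}
and $\E\|\br_k\|\leq K\delta^2/4$. For a unit vector $\bp$, let
$S^2=\sum_{j<k\leq l}\|\Psi_{l,k}^T\bp\|^2$. Projecting the first
identity on $\bp$ and taking $L^1$ norms gives
\[
\sqrt{2/\pi}\,\sigma S\leq\delta/\sqrt2+K\delta^2\sqrt N\,S/2
\]
By (\ref{eq:N}), $S\leq\delta/\sigma$. If
$\|\bx_k-\bmm_k\|\leq\delta/2$ for $j\leq k<l$, the second identity
then gives
\[
\|\bx_l-\bmm_l\|\leq(\delta/\sigma)\sqrt NK\delta^2\leq\delta/2
\]
By induction, $\E\|\ba_k-\bx_k\|^2\leq\delta^2$ on $[j,j+N]$.

Theorem \ref{theo:converse} therefore applies to every noise-free
trajectory, whatever its initial time. Bounding the Jacobian of the
first step separately, we see that
$\bJ_{l,j}=\partial\phi_{l,j}/\partial\bx$ satisfies
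$\|\bJ_{l,j}(\bx)\|\leq C\theta^{j-l}$ everywhere. The series
\[
\bM_j(\bx)=\sum_{l\geq j}\theta^{l-j}\bJ_{l,j}(\bx)^T\bJ_{l,j}(\bx)
\]
converges uniformly and defines continuous uniform metrics. By the
chain rule,
\[
\bJ_{j+1,j}^T\,\bM_{j+1}(\bff(\bx,j))\,\bJ_{j+1,j}
=\theta^{-1}(\bM_j(\bx)-\bI)
\]
which gives contraction with rate $\theta^{-1}$. $\Box$

There is a counterpart with inputs. Its conclusion is an open-loop
form of the universal exponential stabilizability of \cite{MS17}.

\begin{corollary}
Assume that the Jacobians in (\ref{eq:sys}) are globally bounded and
$K$-Lipschitz. Assume that, for one pair satisfying
(\ref{eq:threshold}), \textbf{(H2)} holds along every noise-free
trajectory, with any initial time. Then there are $C$ and $\rho<1$
such that, for every such trajectory $(\bx_k,\bar\bu_k)_{k\geq j}$ and
every $\bx'_j\in\mathbb{R}^n$, some noise-free trajectory issued from
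$\bx'_j$ satisfies
\[
\|\bx'_k-\bx_k\|+\|\bar\bu'_k-\bar\bu_k\|\leq C\rho^{k-j}\|\bx'_j-\bx_j\|
\]
\end{corollary}

\textbf{Proof} Use $\bar\bu'_j=\bar\bu_j$, and then
$\bar\bu'_k=\bar\bu_k+\bF_k(\bx'_k-\bx_k)$. By (\ref{eq:ctrl}) and
(\ref{eq:bounds}), the quadratic remainders are absorbed and the
estimate holds when $\|\bx'_j-\bx_j\|\leq s_*$, with $s_*,C,\rho$
independent of the trajectory. In general, divide the segment from
$\bx_j$ to $\bx'_j$ into pieces shorter than $s_*$. Apply the local
estimate to each piece, with the trajectory just constructed as the
reference, and add the estimates. $\Box$

\subsection{The role of smoothness}

For $0<\gamma\leq1$, consider the scalar map $f(a)=a-\varphi(a)$, with
$\varphi(a)=\int_0^a\min(|t|^\gamma,1)dt$. Since $f(0)=0$ and
$f'(0)=1$, it is not contracting in any uniform metrics. Nevertheless,
for $\sigma\leq1$,
\begin{equation}
\label{eq:example}
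D(\sigma)\leq3\sigma^{2/(2+\gamma)}
\end{equation}
To see this, let $s=\sigma^{2/(2+\gamma)}$ and $d=|a-a'|$. One has
$|f(a)-f(a')|\leq d-2\varphi(d/2)$. For $d\geq s$, convexity gives
$2\varphi(d/2)\geq ds^\gamma/4$. So, for all $d$,
\[
|f(a)-f(a')|^2\leq(1-s^\gamma/4)d^2+\sigma^2/4
\]
The noise adds $2\sigma^2$ to the mean square distance at each step.
That distance therefore stays below $9\sigma^2/s^\gamma=9s^2$.

For $\gamma=1$, (\ref{eq:example}) shows that corollary
\ref{cor:global} becomes false if $10^{-2}$ is replaced by $3$.
Letting $\gamma\to0$ shows that there is no gap of exponents among
$C^1$ maps. The equivalence between a linear response to noise and
exponential convergence, however, needs no differentiability.

\begin{theorem}[Continuous maps]
\label{theo:continuous}
If the maps $\bff(\cdot,k)$ in (\ref{eq:free}) are continuous, the
following are equivalent:
\begin{description}
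\item[(i)] $\liminf_{\sigma\to0}D(\sigma)/\sigma<\infty$;
\item[(ii)] there are $C$ and $\rho<1$ such that every $\phi_{k,j}$ is
$C\rho^{k-j}$-Lipschitz;
\item[(iii)] $\sup_{\sigma>0}D(\sigma)/\sigma<\infty$.
\end{description}
\end{theorem}

\textbf{Proof} Under (ii), removing the noises one at a time gives
$\|\ba_l-\phi_{l,j}(\bx)\|\leq
C\sigma\sum_{k=j}^l\rho^{l-k}\|w_k\|$, hence (iii). Clearly (iii)
implies (i).

Assume (i), so that $D(\sigma)\leq g\sigma$ along a sequence
$\sigma\to0$, for some $g\geq1$. We use a Doeblin coupling. Take two
solutions $\ba,\ba'$ of (\ref{eq:free}) with
$\|\bx-\bx'\|\leq\sigma$. Let $\bmm_k,\bmm'_k$ be their means, and
$t_k$ the total variation distance between their laws at time $k$. The
sequence $t_k$ is nonincreasing and $t_j\leq1/2$.

Couple $\ba_k$ and $\ba'_k$ so that they differ with probability
$t_k$. The vector $(\ba_k-\bmm_k)-(\ba'_k-\bmm'_k)$ is centered, has
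$L^2$ norm at most $2g\sigma$, and equals $\bmm'_k-\bmm_k$ with
probability at least $1-t_k$. By the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:means}
\|\bmm_k-\bmm'_k\|\leq\frac{2g\sigma\sqrt{t_k}}{1-t_k}\leq3g\sigma
\end{equation}
The vectors $\bff(\ba_k),\bff(\ba'_k)$ have means
$\bmm_{k+1},\bmm'_{k+1}$ and variances at most $g^2\sigma^2$. Their
difference thus has $L^2$ norm at most $5g\sigma$.

Let $\epsilon=(8g)^{-2}$ and suppose that $t_k>\epsilon$. With
probability at least $\epsilon/2$, one has $\ba_k\neq\ba'_k$ and
$\|\bff(\ba_k)-\bff(\ba'_k)\|\leq5g\sigma\sqrt{2/\epsilon}$. The next
two Gaussian draws can then be made equal with probability at least
some $\kappa>0$ that depends only on $g$. So
$t_{k+1}\leq t_k-\kappa\epsilon/2$, and $t_{j+l}\leq\epsilon$ for some
$l$ that depends only on $g$. By (\ref{eq:means}),
$\|\bmm_{j+l}-\bmm'_{j+l}\|\leq\sigma/2$.

For arbitrary $\bx,\bx'$, subdividing the segment between them gives
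$\|\bmm_k-\bmm'_k\|\leq3g(\|\bx-\bx'\|+\sigma)$, with $3g$ replaced by
$1/2$ when $k=j+l$. As $\sigma\to0$, one has
$\ba_k\to\phi_{k,j}(\bx)$ by continuity and $\ba_k-\bmm_k\to0$ in
$L^2$, so $\bmm_k\to\phi_{k,j}(\bx)$. Hence every $\phi_{k,j}$ is
$3g$-Lipschitz and every $\phi_{j+l,j}$ is $1/2$-Lipschitz. This
implies (ii). $\Box$

\subsection{Modelling issues}

Some nondegeneracy of the noise is necessary, since a neutral
decoupled coordinate that receives no noise produces no error.

The error $\be_k$ includes the input because the Jacobians depend on
it. This is no real restriction for additive inputs. If
$\bff=\bff_0(\ba,k)+\bB\bu$, with $\bff_0$ uniformly Lipschitz and
$\bB$ injective, then along a noise-free trajectory
$\|\bu_k-\bar\bu_k\|$ is at most
\[
C\left(\|\ba_{k+1}-\bx_{k+1}\|+\|\ba_k-\bx_k\|+\sigma\|w_{k+1}\|\right)
\]

\section{Application: phase locking by discrete couplings}
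\label{sec:app}

Take the Andronov-Hopf oscillator used in \cite{Pha08}, which reads
$\dot r=r-r^3$, $\dot\vartheta=1$ in polar coordinates, and perturb it
by $\sigma dW$ in the plane. We wish to lock it to the signal
$(\cos(t+\vartheta_0),\sin(t+\vartheta_0))$. Once per period
($\tau=2\pi$), its first coordinate is measured with noise and
receives a kick $u_k$, with $\bar u_k=0$.

In the radial and tangential basis,
$\bA=\mathrm{diag}(e^{-4\pi},1)$. The tangential entries of $\bB$ and
$\bH$ both equal $-\sin\vartheta_0$. If $\sin\vartheta_0\neq0$, these
constant matrices are stabilizable and detectable, and theorem
\ref{theo:hybrid} gives $\Delta(\sigma)=O(\sigma)$. This is the case
for the shift $2\pi/3$. If $\vartheta_0=0$, every $\bA+\bL_k\bH$ fixes
the tangent vector, so (\ref{eq:obs}) fails. Every coupling rule then
has an error of at least $c\,\sigma^{2/3}$ for small $\sigma$.

In this example the kick and the measurement lose their effect at the
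same phase. The following models for a phase difference $a_k$ separate
the two losses. Both have standard noises and the reference
$x_k=\bar u_k=0$.
\begin{align}
a_{k+1}&=a_k+u_k\sin a_k+\sigma w_{k+1},& y_k&=a_k+\sigma v_k
\label{eq:kick}\\
a_{k+1}&=a_k+u_k+\sigma w_{k+1},& y_k&=\cos a_k+\sigma v_k
\label{eq:cos}
\end{align}

\begin{proposition}
For both (\ref{eq:kick}) and (\ref{eq:cos}), $\Delta(\sigma)$ lies
between two positive multiples of $\sigma^{2/3}$ as $\sigma\to0$.
\end{proposition}

\textbf{Proof} One has $\bA=1$, $\bB=0$ in (\ref{eq:kick}), and
$\bA=1$, $\bH=0$ in (\ref{eq:cos}). The lower bounds follow from
theorem \ref{theo:gap}.

For the upper bounds, let $\epsilon=\sigma^{2/3}$ and $a_j=0$. In
(\ref{eq:kick}), use $u_k=-\sin\epsilon$ and set $\psi_i=a_{j+i}$. In
(\ref{eq:cos}), use a dither, as in extremum seeking \cite{KW00}. Take
$u_j=\epsilon$ and, for $k=j+1+2i$, set $\psi_i=a_k-\epsilon$ and
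\[
u_k=-2\epsilon,\qquad u_{k+1}=2\epsilon+(y_k-y_{k+1})/2
\]
In both cases
\[
\psi_{i+1}=\psi_i-\sin\epsilon\,\sin\psi_i+\sigma\zeta_i
\]
Here $\zeta_i=w_{j+i+1}$ in the first case, and in the second
\begin{align*}
\zeta_i={}&w_{k+1}+w_{k+2}+(v_k-v_{k+1})/2\\
&+\frac{\cos(\psi_i-\epsilon)-\cos(\psi_i-\epsilon+\sigma w_{k+1})}{2\sigma}
\end{align*}
Thus $|\zeta_i|\leq2Z_i$, where $Z_i$ is the sum of the moduli of the
Gaussian variables involved. The conditional mean of $\zeta_i$ given
$\psi_0,\dots,\psi_i$ is at most $\sigma$ in modulus.

For $|\psi|\leq1$ and small $\sigma$, one has
$|\psi-\sin\epsilon\sin\psi|\leq(1-\epsilon/2)|\psi|$. Let $I_i$ be
the indicator of the event $|\psi_0|,\dots,|\psi_i|\leq1$. Then
\[
\E(\psi_{i+1}^2I_{i+1})\leq(1-\epsilon/2)\E(\psi_i^2I_i)+C\sigma^2
\]
so that $\E(\psi_i^2I_i)\leq C\sigma^2/\epsilon=C\epsilon^2$.

If all the Gaussian variables of the horizon are at most
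$\sigma^{-1/6}$ in modulus, induction gives
$|\psi_i|\leq C\sigma^{5/6}/\epsilon\leq1$. Hence
\[
\PP(I_i=0)\leq CT\exp(-\sigma^{-1/3}/2)=O(\epsilon^2)
\]
Since $\|\be_k\|\leq C(|\psi_i|+\epsilon+\sigma Z_i)$ during step $i$,
we conclude that $\Delta(\sigma)=O(\epsilon)$. $\Box$

The exponent in theorem \ref{theo:gap} is therefore optimal even for
scalar, analytic, time-invariant systems, whichever of (\ref{eq:ctrl})
and (\ref{eq:obs}) fails.

\section{Perspectives}
\label{sec:persp}

The following questions are not settled here:
\begin{itemize}
\item the optimal exponent for a fixed $C^\infty$ system without
input, since the example (\ref{eq:example}) with $\gamma=1$ has only a
Lipschitz derivative;
\item converse theorems for degenerate noise that reaches some
directions only through the nonlinearity;
\item resettings triggered by the state, for which the sampled map is
not smooth;
\item random references, as in the mutual synchronization of chaotic
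systems.
\end{itemize}

\end{document}
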